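\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Gau}{\operatorname{Gau}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{CUTOFF FOR SPATIALLY CORRELATED SELF-EXCITING STATISTICAL MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Self-exciting models for counts on a space-time lattice are often fitted to many locations and few time periods, whereas their convergence rates have been studied with the number of locations held fixed. Clark and Dixon showed that their spatially correlated self-exciting model is geometrically ergodic when $\rho=\eta+\kappa<1$, with an unspecified rate. We determine its total variation distance from stationarity: on $n$ locations and at time $t$ it is $\min(1,\sqrt n\rho^t)$, up to constants that depend on neither $n$ nor $t$. The process has a cutoff at time $\log n/\{2\log(1/\rho)\}$, with a bounded window and a Gaussian limit profile. We also obtain matching bounds and cutoff when excitation spreads between locations and the latent Gaussian field is a vector autoregression. The bounds for the counts cover the linear multivariate Poisson INGARCH model with conditionally independent components as a special case.
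\end{abstract}
\end{frontmatter}

\section{Introduction}

Counts of crimes or infections are commonly recorded on a lattice that is large in space and short in time. The Chicago burglary data of Clark and Dixon \cite{CD}, for example, cover 552 census block groups and 72 months. Models for such data are described through their stationary distribution, but they are simulated from a convenient starting value. It is therefore useful to know how long the starting value remains visible, and how this time grows with the lattice.

In the time series literature, a standard self-exciting model for counts is the INGARCH(1,1) process of \cite{Ferland},
\[
Y_t\mid\text{past}\sim\Pois(\lambda_t),\qquad \lambda_t=d+\eta Y_{t-1}+\kappa\lambda_{t-1}.
\]
For $\eta+\kappa<1$, geometric ergodicity of a perturbed version was proved in \cite{FRT}, and absolute regularity of the counts in \cite{Neumann}. The spatially correlated self-exciting (SCSE) model of \cite{CD} places one such recursion at each location and replaces $d$ by a log-Gaussian field. Proposition 1 of \cite{CD} states that this model is geometrically ergodic, with a unique stationary distribution that has two moments. The proof uses a drift condition and a small set, and it gives no explicit rate. The authors leave open whether their conclusions survive when the latent field is itself autoregressive in time.

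In the Markov chain literature, it is known that a large system may stay far from equilibrium for a long time and then reach it within a much shorter window. This is the cutoff phenomenon \cite{AD}. It has been established for products of independent chains \cite{BLY,CK,LS14} and for interacting systems such as the stochastic Ising model \cite{LS16} and exclusion with reservoirs \cite{Salez}. Geometric ergodicity alone says nothing about it, since the constants involved may depend arbitrarily on the size of the system.

In this manuscript we replace geometric ergodicity by upper and lower bounds that agree up to a constant, at all times and on all lattice sizes. We allow excitation between locations and a vector autoregressive latent field, which answers the question left open in \cite{CD}. The bounds locate the mixing time to within an additive constant. For the original SCSE model we also find the limit of the distance inside the cutoff window, from every bounded starting configuration.

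\section{General Model}

Locations are indexed by $i,j\in\{1,\dots,n\}$ and time by $s,t$. We write $e_i$ for the coordinate vectors and $\one$ for the vector of ones. Products, exponentials, absolute values and inequalities of vectors are taken coordinatewise, and $\Pois(\lambda)$ has independent Poisson coordinates. The model is
\begin{align}
&Y_t\mid\text{past counts and latent variables}\sim\Pois(\lambda_t),\nonumber\\
&\lambda_t=W_t+HY_{t-1}+K\lambda_{t-1},\qquad W_t=\exp(X+\xi_t+\epsilon_t),\label{eq:model}\\
&\xi_t=\Phi\xi_{t-1}+V_t,\qquad V_t\sim\Gau(0,\Sigma),\qquad \epsilon_t\sim\Gau(0,\sigma_\epsilon^2I).\nonumber
\end{align}
All the $V_t$ and $\epsilon_t$ are independent, and $\sigma_\epsilon\ge0$. The matrices $H$ and $K$ have non-negative entries, and we put $M=H+K$. The pair $(\lambda_t,\xi_t)$ is a Markov chain, with kernel denoted by $P$.

The SCSE model of \cite{CD} is the case $H=\eta I$, $K=\kappa I$, $\xi\equiv0$, with $X$ drawn once from a conditional autoregressive (CAR) distribution. A field drawn once is never forgotten, so we condition on it and treat $X\in\mathbb R^n$ as given. The proof in \cite{CD} instead redraws the field in every period. That reading is the case $\Phi=0$, with $\Sigma$ the CAR covariance.

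We fix $\rho\in(0,1)$, $\phi\in[0,1)$ and $\Lambda\ge1$, and assume the following, with $0^0=1$.
\begin{itemize}
\item[(A1)] For every $k\ge0$, all row and column sums of $M^k$ lie in $[\Lambda^{-1}\rho^k,\Lambda\rho^k]$.
\item[(A2)] $n^{-1}\sum_i e^{20|X_i|}\le\Lambda$.
\item[(A3)] Either $\xi\equiv0$ and $\phi=0$, or the following hold. The eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$. For every $k\ge0$, the absolute row and column sums of $\Phi^k$ are at most $\Lambda\phi^k$, and $\Phi^k\one\ge\Lambda^{-1}\phi^k\one$.
\end{itemize}

The SCSE model satisfies (A1) with $\rho=\eta+\kappa$. By the Perron--Frobenius theorem, any irreducible $M$ with spectral radius $\rho$ satisfies it for some $\Lambda$. If we add to $H=\eta I$ a multiple $\psi$ of the row-normalized adjacency matrix of an undirected graph, then (A1) holds with $\rho=\eta+\kappa+\psi<1$ and with $\Lambda$ the ratio of the largest degree to the smallest. The degrees themselves need not be bounded.

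A Gaussian field $X$ with bounded means and variances satisfies (A2) with probability $1-O(1/\Lambda)$, uniformly in $n$ and whatever its correlations. The exponent 20 is chosen for convenience. Assumption (A3) holds, for instance, for $\Phi=\phi I$ and a CAR covariance whose dependence parameter, multiplied by the largest degree, stays in a compact subset of $(-1,1)$.

\subsection{Related Models and Earlier Results}

With a constant baseline, \eqref{eq:model} is the linear multivariate count autoregression of \cite{FSTD} with conditionally independent components. Debaly and Truquet \cite{DT} showed that $\rho<1$ is the optimal condition for an integrable stationary solution, and that it gives moments of all orders. Stationary ergodic solutions of observation-driven models in a random environment were constructed in \cite{DoNT}, and strong mixing with exogenous covariates was studied in \cite{Truquet}. The existence and moment statements below follow from arguments of this standard kind. For growing networks, \cite{AF} treats inference and \cite{Khabou} a large-network limit.

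The closest convergence rate we know of is Theorem 2.2 of Debaly, Neumann and Truquet \cite{DeNT}. It allows a copula and non-stationary baselines that are independent over time. For fixed $n$ it shows that the $\beta$-mixing coefficients of the counts are $O(\tilde\rho^{\,t})$ for every $\tilde\rho>\rho$. Coupling arguments of the kind used in this literature add up the discrepancies at all locations, and the expected total discrepancy is of order $n\rho^t$. We will see that the true distance is of order $\sqrt n\rho^t$, so waiting for the discrepancy to vanish takes twice as long as necessary.

\section{SCSE Model Properties}

Fix $R>0$ and let $\mathcal B=[0,R]^n\times[-R,R]^n$ be the set of initial states, with the second factor omitted when $\xi\equiv0$. Write $\pi$ for the stationary distribution and $\|\mu-\mu'\|_{\TV}=\sup_F|\mu(F)-\mu'(F)|$. We consider both the state and the whole future of the counts:
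\begin{align*}
d(t)&=\sup_{(x,z)\in\mathcal B}\|P^t((x,z),\cdot)-\pi\|_{\TV},\\
d_Y(t)&=\sup_{(x,z)\in\mathcal B}\|\mathcal L_{x,z}(Y_t,Y_{t+1},\dots)-\mathcal L_\pi(Y_t,Y_{t+1},\dots)\|_{\TV}.
\end{align*}
Both are non-increasing, and $d_Y\le d$. The rate is given by
\[
r_t=\sum_{s=0}^t\rho^{t-s}\phi^s,
\]
which equals $\rho^t$ when $\phi=0$.

\begin{proposition}\label{prop:main}
Under (A1)--(A3) the chain $(\lambda_t,\xi_t)$ has a unique stationary distribution, and all its moments are finite. There is a constant $C$, depending only on $\rho,\phi,\Lambda,\sigma_\epsilon$ and $R$, such that for all $n\ge1$ and $t\ge0$
\begin{equation}\label{eq:main}
C^{-1}\min(1,\sqrt n\,r_t)\le d_Y(t)\le C\sqrt n\,r_t,
\qquad 1-d_Y(t)\le\frac{C}{n r_t^2}.
\end{equation}
If $\sigma_\epsilon>0$, the same three inequalities hold for $d(t)$.
\end{proposition}

The proof is given in \ref{app:upper} and \ref{app:lower}. Since $R$ is arbitrary, the chain is geometrically ergodic when $\sigma_\epsilon>0$, with exact exponential rate $\max(\rho,\phi)$. The proof also bounds the $\beta$-mixing coefficients of the stationary counts by $C\sqrt n\,r_t$.

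\begin{corollary}\label{cor:cutoff}
Let $n\to\infty$ with $\rho,\phi,\Lambda,\sigma_\epsilon,R$ fixed. For every $\delta\in(0,1)$, the first time at which $d_Y(t)\le\delta$ is
\[
\frac{\log n}{2\log\{1/\max(\rho,\phi)\}}+O(1)\quad\text{if }\rho\ne\phi,
\]
and
\[
\frac{\log n+2\log\log n}{2\log(1/\rho)}+O(1)\quad\text{if }\rho=\phi.
\]
If $\sigma_\epsilon>0$, the same holds for $d(t)$.
\end{corollary}

This follows from \eqref{eq:main}, because $r_t$ is comparable to $\max(\rho,\phi)^t$ when $\rho\ne\phi$ and equals $(t+1)\rho^t$ when $\rho=\phi$. The level $\delta$ enters only through the $O(1)$ term, so there is cutoff with a bounded window.

For the original model we can describe the window itself. Let $\pi_X$ be the stationary density of the intensity at a single location with field value $X\in\mathbb R$. Its mean is $\bar\lambda(X)=e^{X+\sigma_\epsilon^2/2}/(1-\rho)$. Let $\pi_X^*$ be the stationary density when every $W_t$ is increased by an independent variable, which is $0$ with probability $\kappa/\rho$ and uniform on $[0,\eta]$ otherwise. Define
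\[
\mathcal I(X)=\int_{\{\pi_X>0\}}\frac{\{(\pi_X^*)'(u)\}^2}{\pi_X(u)}\,du.
\]

\begin{proposition}\label{prop:profile}
Let $H=\eta I$, $K=\kappa I$, $\xi\equiv0$, $\sigma_\epsilon>0$ and $\rho=\eta+\kappa\in(0,1)$. Then $0<\mathcal I<\infty$. Suppose that $n\to\infty$ with $\sqrt n\rho^t$ bounded, and that (A2) holds with $\Lambda$ fixed. Then, uniformly in $x\in[0,R]^n$,
\[
\|P^t(x,\cdot)-\pi\|_{\TV}
=\operatorname{erf}\Bigg(\Big[\frac{\rho^{2t}}8\sum_{i=1}^n\{x_i-\bar\lambda(X_i)\}^2\,\mathcal I(X_i)\Big]^{1/2}\Bigg)+o(1).
\]
\end{proposition}

The proof is in \ref{app:profile}. An error function profile is familiar for product chains \cite{LS14}. The work here lies in the estimate at a single location and in identifying $\mathcal I$.

\subsection{First and Second Order Properties}

Iterating \eqref{eq:model} gives
\begin{equation}\label{eq:ma}
\lambda_t=M^t\lambda_0+\sum_{s=1}^tM^{t-s}\{W_s+H(Y_{s-1}-\lambda_{s-1})\}.
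\end{equation}
An initial displacement can remain in the latent field for $s$ periods and in the intensity for the other $t-s$, which explains the form of $r_t$. We show in \ref{app:lower} that a change of initial state can move the mean of the total count $\one^TY_t$ by order $nr_t$, while its variance is $O(n)$. All the lower bounds in Proposition~\ref{prop:main} come from this one statistic.

\subsection{Idea of the Upper Bound}

The upper bound says that no other statistic does much better. Near the cutoff time, two monotonically coupled copies still differ by about $\sqrt n$ events, and we must show that these events are hidden by the background.

We use the cluster representation of Hawkes and Oakes \cite{HO} and differentiate the law at time $t$ with respect to the earlier intensities. The derivative expands along single lines of descent, as in spine decompositions \cite{LPP} and in gradient formulas for birth-death and branching semigroups \cite{CJ,Stannat}. We absorb the side branches of each line into the background by a change of measure. Each line then ends in a centered score, and scores at different space-time cells are independent. Their contributions add in squares, which gives $\sqrt n$.

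The change of measure is expensive where the log-Gaussian baseline is very small. At such cells we end the line early with a Poisson score. The final bound is then polynomial in the reciprocal baselines, so it can be averaged over a correlated latent field by H\"older's inequality.

\section{Discussion}

Corollary~\ref{cor:cutoff} shows how the burn-in of a simulation should scale with the lattice. In the simulation design of \cite{CD}, $n=400$ and $\rho=0.9$, and the leading term is about 28 periods. Their credible intervals for Chicago put $\rho$ roughly between $0.35$ and $0.46$, for which the leading term is three to four months. These figures are only indicative, because we have not evaluated the additive constant.

There are also limitations. The upper bound uses the linearity of the recursion and the conditional independence of the counts, so it does not cover log-linear or copula models. Our constants deteriorate as $\rho$ or $\phi$ approaches one. Proposition~\ref{prop:profile} uses the independence of the locations given $X$, and we have not determined the profile for the general model.

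\section{Conclusion}

We have determined, up to constants, how far a spatially correlated self-exciting process is from equilibrium at every time and for every lattice size. The slower of its two memories, self-excitation and latent autocorrelation, fixes the cutoff time. When the two decay at the same rate, they delay the cutoff by a further term of order $\log\log n$.

\appendix

\section{Proof of Proposition 1: Stationarity and Upper Bounds}\label{app:upper}

Positive constants $c,C$ depend only on $\rho,\phi,\Lambda,\sigma_\epsilon,R$ and may change from line to line. For a random vector $Z$ put
\[
\av{Z}_p=\Big(n^{-1}\sum_iE|Z_i|^p\Big)^{1/p}.
\]
This is an $L^p$ norm for a probability measure, so H\"older's inequality applies to coordinatewise products. By Schur's test, a matrix whose absolute row and column sums are at most $\theta$ has norm at most $\theta$ for $\av{\cdot}_p$. We also use $r_t\ge\rho^{t-s}r_s$ for $s\le t$.

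\subsection{Stationarity and Moments}

For $p\ge2$, a Poisson variable $N$ with mean $l$ satisfies $E|N-l|^p\le C_p(1+l)^{p/2}$. Hence $\av{Y_s-\lambda_s}_p\le C_p(1+\av{\lambda_s}_p)^{1/2}$. By \eqref{eq:ma}, the number $y=\max_{s\le t}\av{\lambda_s}_p$ is finite and satisfies
\[
y\le C\big(\av{\lambda_0}_p+\sup_s\av{W_s}_p\big)+C_p(1+y)^{1/2}
\]
whenever the first term on the right is finite. Therefore
\begin{equation}\label{eq:mom}
\sup_t\av{\lambda_t}_p\le C_p\big(1+\av{\lambda_0}_p+\sup_s\av{W_s}_p\big).
\end{equation}

Take $\xi$ stationary on $\mathbb Z$, and set $Y_{s,i}=\Pi_{s,i}(\lambda_{s,i})$ for independent unit Poisson processes $\Pi_{s,i}$. The solutions started from $\lambda_{-k}=0$ increase with $k$, and by \eqref{eq:mom} their limit has all moments. The limit $\lambda_{s,i}$ is independent of $\Pi_{s,i}$, so it is almost surely a continuity point of $\Pi_{s,i}$. The limit is thus a stationary solution of \eqref{eq:model}.

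Now drive a chain with any fixed initial state by the same noise and Poisson processes as the stationary solution, which we mark with primes. Then
\[
E|\lambda_t-\lambda_t'|\le M\,E|\lambda_{t-1}-\lambda_{t-1}'|+E|W_t-W_t'|.
\]
Since $\xi_t-\xi_t'=\Phi^t(\xi_0-\xi_0')$, the last term tends to zero, and hence so does the left side. The chain converges weakly to $\pi$ from every state, which proves uniqueness.

\subsection{Deterministic Baselines}

Fix $t\ge2$. An \emph{input} is a sequence $w=(w_1,\dots,w_t)$ of vectors in $[0,\infty)^n$. It drives the recursion
\[
\lambda_1=w_1,\qquad \lambda_s=w_s+HY_{s-1}+K\lambda_{s-1}\quad(2\le s\le t).
\]
For $s<t$, let $h_{s,i}$ be the input equal to $He_i$ at time $s+1$ and to zero at other times. It represents one extra event in the cell $(s,i)$. We treat two cases together. The first will be used for $d$ and the second for $d_Y$.

\emph{Case I.} Fix $\omega\in(0,\infty)^n$. Let $\mu_w$ be the law of $\lambda_t$. Let $\bar\mu_w$ be the law of $\lambda_t+\omega\Gamma$, where $\Gamma$ is an independent vector of independent Gamma$(5,1)$ variables. Put $\ell(y)=\sum_iy_i/\omega_i$ and $q_t=1/\omega$.

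\emph{Case II.} Let $k_0=\Lambda/(1-\rho)$, and let $\mu_w=\bar\mu_w$ be the law of a vector that is $\Pois(k_0\lambda_t)$ given $\lambda_t$. Put $\ell(y)=\sum_iy_i$ and $q_t=k_0\one$.

In both cases put $q_s=(M^T)^{t-s}q_t$. For a finite measure $\nu$ on $[0,\infty)^n$, write $\mathrm{CP}(\nu)$ for the sum of the points of a Poisson process with intensity $\nu$.

\begin{lemma}\label{lem:cp}
There are vectors $c_{s,i}\ge0$ and finite measures $\nu_{s,i}$ such that $\mu_w$ is the law of $\sum_{s,i}w_{s,i}c_{s,i}+\mathrm{CP}(\sum_{s,i}w_{s,i}\nu_{s,i})$. For $s<t$,
\begin{equation}\label{eq:nu}
c_{s,i}=\sum_jK_{ji}c_{s+1,j},\qquad
\nu_{s,i}=\mu_{h_{s,i}}+\sum_jK_{ji}\nu_{s+1,j}.
\end{equation}
The pair $(c_{t,i},\nu_{t,i})$ is $(e_i,0)$ in Case I and $(0,k_0\delta_{e_i})$ in Case II. Moreover, $\ell(c_{s,i})+\int\ell\,d\nu_{s,i}=q_{s,i}$.
\end{lemma}

\begin{proof}
Fix a vector $\theta\ge0$. Let $\psi_t=\theta$ in Case I and $\psi_t=k_0(\one-e^{-\theta})$ in Case II, and let
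\[
\psi_s=K^T\psi_{s+1}+\one-\exp(-H^T\psi_{s+1}).
\]
Successive conditioning shows that the Laplace transform of $\mu_w$ at $\theta$ is $\exp(-\sum_s\psi_s^Tw_s)$. In particular, that of $\mu_{h_{s,i}}$ is $\exp\{-(H^T\psi_{s+1})_i\}$. Backward induction with \eqref{eq:nu} gives $\psi_{s,i}=\theta^Tc_{s,i}+\int(1-e^{-\theta^Ty})\nu_{s,i}(dy)$, which is the representation. The last claim follows by the same induction, since $\int\ell\,d\mu_{h_{s,i}}=\sum_jH_{ji}q_{s+1,j}$.
\end{proof}

It follows that $\bar\mu_{w+a}=\bar\mu_w*\mu_a$ for all inputs $w,a$.

Fix an input $b$ whose entries are positive for $s<t$, and also for $s=t$ in Case II. It will be a lower bound for the baselines. For $s\le t-2$ define
\[
\chi_{s,i}=\sum_jH_{ji}\,q_{s+1,j}\Big(1+\frac{H_{ji}}{b_{s+1,j}}\Big)^2.
\]
A cell $(s,i)$ is \emph{good} if $s\le t-2$ and $\chi_{s,i}\le(t-s)^{-2}$. All other cells with $s\le t-1$ are \emph{bad}. An input $a$ is \emph{admissible} if, for each $s$, either $a_s=0$ or $a_s\le He_i$ for some good cell $(s-1,i)$. An admissible input has $a_t=0$ and satisfies
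\begin{equation}\label{eq:adm}
\sum_{s<t}\sum_j a_{s,j}q_{s,j}(1+a_{s,j}/b_{s,j})^2\le\sum_{k\ge2}k^{-2}<0.65.
\end{equation}

Let $\nu^+_{s,j}$ be the restriction of $\nu_{s,j}$ to $\{\ell\ge1\}$. Define the independent sum
\[
A=\omega\mathcal E+\mathrm{CP}\Big(\sum_{s<t}\sum_j\tfrac12b_{s,j}\nu^+_{s,j}\Big),
\]
where $\mathcal E$ has independent standard exponential coordinates. The first term is omitted in Case II.

\begin{lemma}\label{lem:absorb}
Let $a$ be admissible and let $D\sim\mu_a$ be independent of $A$. The law of $A+D$ has a density $L_a$ with respect to the law of $A$, and $\|L_a(A)\|_3\le3$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cp}, $D$ is an independent sum $D^-+D^+$, where $D^+$ collects the jumps with $\ell\ge1$. In Case II all jumps are integer vectors and there is no drift, so $D^-=0$.

In Case I, the density of $\omega\mathcal E+y$ relative to that of $\omega\mathcal E$ is at most $e^{\ell(y)}$ for $y\ge0$. Since $e^u-1\le2u$ on $[0,1]$, the relative density of $\omega\mathcal E+D^-$ is at most
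\[
Ee^{\ell(D^-)}\le\exp\Big(2\sum_{s,j}a_{s,j}q_{s,j}\Big).
\]
This density has mean one, so its third moment is at most $\exp(4\sum a_{s,j}q_{s,j})$.

Adding $D^+$ changes the mean number of jumps of type $(s,j)$ in $A$ from $l$ to $l(1+z)$, where $l=b_{s,j}|\nu_{s,j}^+|/2$ and $z=2a_{s,j}/b_{s,j}$. The law of each jump is unchanged. The corresponding Poisson likelihood ratio has third moment
\[
\exp\{l(3z^2+z^3)\}\le\exp\{a_{s,j}q_{s,j}(3z+z^2)\},
\]
because the total mass $|\nu^+_{s,j}|$ is at most $q_{s,j}$.

The density $L_a(A)$ is the conditional expectation, given $A$, of the product of these independent likelihood ratios. Using $4+3z+z^2\le4(1+z/2)^2$, Jensen's inequality and \eqref{eq:adm}, we get $EL_a(A)^3\le e^{2.6}<27$.
\end{proof}

\subsection{The Main Estimate}

\begin{lemma}\label{lem:key}
Let $w^0,w^1\ge b$ be inputs. Put $v=w^1-w^0$ and $m_s=\sum_{s'\le s}M^{s-s'}|v_{s'}|$. Let $J=\omega^{-2}$ in Case I and $J=k_0/b_t$ in Case II. Then
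\begin{equation}\label{eq:key}
\|\bar\mu_{w^0}-\bar\mu_{w^1}\|_{\TV}^2\le
\frac94\Big(\sum_{(s,i)\ \mathrm{bad}}\frac{2m_{s,i}^2}{b_{s,i}}+\sum_iJ_im_{t,i}^2\Big).
\end{equation}
In Case I we also have, for every Borel set $F$,
\begin{equation}\label{eq:cube}
|\bar\mu_{w^0}(F)^{1/3}-\bar\mu_{w^1}(F)^{1/3}|
\le C\sum_{(s,i)\ \mathrm{bad}}m_{s,i}\Big(1+\frac1{b_{s,i}}\Big)+C\sum_i\frac{m_{t,i}}{\omega_i}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ have a bounded continuous gradient and satisfy $|f|\le1$. Put $u(w)=\int f\,d\bar\mu_w$, and write $\partial_{s,i}$ for the derivative in $w_{s,i}$, taken one-sidedly at the boundary.

\emph{Step 1: a recursion.} Differentiating the compound Poisson series term by term shows that $u$ is continuously differentiable. With $Z\sim\bar\mu_w$,
\[
\partial_{s,i}u(w)=E[c_{s,i}^T\nabla f(Z)]+\int E[f(Z+y)-f(Z)]\,\nu_{s,i}(dy).
\]
Define $\mathcal D_{s,i}u(w)=u(w+h_{s,i})-u(w)$. By \eqref{eq:nu} and the fundamental theorem of calculus, for $s<t$,
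\begin{align}
\partial_{s,i}u(w)&=\sum_jK_{ji}\,\partial_{s+1,j}u(w)+\mathcal D_{s,i}u(w),\label{eq:rec1}\\
\mathcal D_{s,i}u(w)&=\sum_jH_{ji}\int_0^1\partial_{s+1,j}u(w+\theta h_{s,i})\,d\theta.\label{eq:rec2}
\end{align}

\emph{Step 2: expansion along lines of descent.} Let $\upsilon_{s,i}$ be the law of $\theta h_{s,i}$ for $\theta$ uniform on $[0,1]$. Define signed measures on the space of inputs by $\alpha_{1,i}=v_{1,i}\delta_0$ and
\[
\alpha_{s+1,j}=v_{s+1,j}\delta_0+\sum_iK_{ji}\alpha_{s,i}
+\sum_{i:\,(s,i)\ \mathrm{good}}H_{ji}\,\alpha_{s,i}*\upsilon_{s,i}.
\]
By induction, $\alpha_{s,i}$ is carried by admissible inputs that vanish after time $s$, and the total mass of $|\alpha_{s,i}|$ is at most $m_{s,i}$. We claim that for every $s\le t$
\begin{align}
\sum_{s'\le s}\sum_iv_{s',i}\,\partial_{s',i}u(w)
={}&\sum_i\int\partial_{s,i}u(w+a)\,\alpha_{s,i}(da)\nonumber\\
&+\sum_{\substack{(s',i)\ \mathrm{bad}\\ s'<s}}\int\mathcal D_{s',i}u(w+a)\,\alpha_{s',i}(da).\label{eq:expand}
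\end{align}
This is clear for $s=1$. To pass from $s$ to $s+1$, apply \eqref{eq:rec1} to each term of the first sum on the right, apply \eqref{eq:rec2} at the good cells only, and add $\sum_jv_{s+1,j}\partial_{s+1,j}u(w)$ to both sides. For $s=t$, the left side is the directional derivative $\partial_vu(w)$.

\emph{Step 3: independent scores.} Let $w$ lie on the segment from $w^0$ to $w^1$, so that $w\ge b$. For $s<t$, \eqref{eq:nu} gives
\[
w_{s,i}\nu_{s,i}\ge\tfrac12b_{s,i}\nu^+_{s,i}+\tfrac12b_{s,i}\mu_{h_{s,i}}.
\]
In Case I we may also write $\Gamma=\mathcal E+G$ with independent Gamma$(4,1)$ variables $G_i$. Hence $Z\sim\bar\mu_w$ can be realized as a sum of independent terms
\[
Z=A+\sum_{s\le t}\sum_iZ_{s,i}+Z_{\mathrm{rest}}.
\]
Here the $Z_{s,i}$, and scores $S_{s,i}$ attached to them, are as follows.
\begin{itemize}
\item For $s<t$, $Z_{s,i}$ is a sum of $N_{s,i}\sim\Pois(b_{s,i}/2)$ independent draws from $\mu_{h_{s,i}}$, and $S_{s,i}=2N_{s,i}/b_{s,i}-1$.
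\item In Case I, $Z_{t,i}=\omega_iG_ie_i$ and $S_{t,i}=(1-3/G_i)/\omega_i$.
\item In Case II, $Z_{t,i}=N_{t,i}e_i$ with $N_{t,i}\sim\Pois(k_0b_{t,i})$, and $S_{t,i}=N_{t,i}/b_{t,i}-k_0$.
\end{itemize}
The scores are centered, mutually independent and independent of $A$. Their variances are $2/b_{s,i}$ for $s<t$ and at most $J_i$ for $s=t$.

Let $a$ be admissible and let $D\sim\mu_a$ be independent of all these variables. The identity $E[Ng(N)]=l\,Eg(N+1)$ for $N\sim\Pois(l)$, followed by Lemma~\ref{lem:absorb}, gives
\[
\mathcal D_{s,i}u(w+a)=E[f(Z+D)S_{s,i}]=E[f(Z)L_a(A)S_{s,i}],\qquad s<t.
\]
The same argument in Case II, or integration by parts in $G_i$ in Case I, gives
\[
\partial_{t,i}u(w+a)=E[f(Z+D)S_{t,i}]=E[f(Z)L_a(A)S_{t,i}].
\]
Choose jointly measurable versions of the densities, and put $\bar L_{s,i}=\int L_a(A)\,\alpha_{s,i}(da)$. Minkowski's inequality gives $\|\bar L_{s,i}\|_3\le3m_{s,i}$. Equation \eqref{eq:expand} with $s=t$ becomes
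\[
\partial_vu(w)=E[f(Z)\,\Xi],\qquad
\Xi=\sum_{(s,i)\ \mathrm{bad}}\bar L_{s,i}S_{s,i}+\sum_i\bar L_{t,i}S_{t,i}.
\]

\emph{Step 4: conclusion.} The coefficients $\bar L_{s,i}$ are functions of $A$, so the terms of $\Xi$ are orthogonal. Thus $E\Xi^2$ is at most nine times the bracket in \eqref{eq:key}. Integrate $|\partial_vu|\le\|\Xi\|_2$ along the segment, take the supremum over $f$, and divide by two. This gives \eqref{eq:key}.

If $0\le f\le1$, H\"older's inequality gives $|\partial_vu|\le u^{2/3}\|\Xi\|_3$. In Case I we have $\|S_{s,i}\|_3\le C(1+1/b_{s,i})$ for $s<t$, and $\|S_{t,i}\|_3\le C/\omega_i$ because $EG_i^{-3}<\infty$. Integrate the derivative of $(u+\delta)^{1/3}$ along the segment and let $\delta\downarrow0$. Approximating the indicator of $F$ in $L^1(\bar\mu_{w^0}+\bar\mu_{w^1})$ gives \eqref{eq:cube}.
\end{proof}

\subsection{Averaging over the Latent Field}\label{app:average}

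We first extract the gamma variables needed in Case I. The next lemma is an elementary relative of Thorin's theorem that the log-normal law is a generalized gamma convolution.

\begin{lemma}\label{lem:gamma}
If $\epsilon\sim\Gau(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$, then $e^\epsilon$ has the law of $B+\gamma\Gamma$, where $\gamma>0$ depends only on $\sigma_\epsilon$, $\Gamma$ is Gamma$(5,1)$, and $B\ge0$ is independent of $\Gamma$.
\end{lemma}

\begin{proof}
Let $g$ be the density of $e^\epsilon$. By induction, $g^{(j)}(u)/g(u)$ is $u^{-j}$ times a polynomial of degree $j$ in $-\log u$ with positive leading coefficient. For $j\ge1$ this ratio tends to $+\infty$ at zero and to $0$ at infinity, so it is bounded below. Hence $\tilde g=(1+\gamma\,d/du)^5g\ge0$ for small $\gamma>0$. All derivatives of $g$ vanish at zero and at infinity, so the Laplace transform of $\tilde g$ at $\theta$ is $(1+\gamma\theta)^5$ times that of $g$. Thus $\tilde g$ is a probability density, and we take it as the density of $B$.
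\end{proof}

Next we reduce $d_Y$ to Case II. For $k\ge0$ write $\lambda_{t+k}=K^k\lambda_t+\tilde\lambda_k$, where $\tilde\lambda_0=0$ and $\tilde\lambda_k=W_{t+k}+HY_{t+k-1}+K\tilde\lambda_{k-1}$. We can generate $Y_{t+k}$ as the sum of a $\Pois(\tilde\lambda_k)$ vector and a $\Pois(K^k\lambda_t)$ vector, with the latter vectors drawn independently in advance.

To draw them, take $N\sim\Pois(k_0\lambda_t)$. Send each of the $N_j$ points at location $j$ independently to $(k,i)$ with probability $(K^k)_{ij}/k_0$, and discard it with the remaining probability. These probabilities sum to at most one by (A1). The law of $(Y_t,Y_{t+1},\dots)$ is therefore obtained by applying a fixed Markov kernel to the law of $(N,\xi_t)$, and it suffices to compare the laws of this pair.

The upper bounds are trivial for $t\le1$, so let $t\ge2$. Run a chain from a point of $\mathcal B$ and a stationary chain, marked with primes, with the same $V_s$ and $\epsilon_s$ for $s\ge1$. If $\xi$ is present, replace $V_t$ in the first chain by $V_t-\Phi^t(\xi_0-\xi_0')$. By Pinsker's inequality for a Gaussian shift, this changes its law by at most
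\[
\tfrac12E\|\Sigma^{-1/2}\Phi^t(\xi_0-\xi_0')\|_2\le C\sqrt n\,\phi^t\le C\sqrt n\,r_t
\]
in total variation, where $\|\cdot\|_2$ is the Euclidean norm. After this change $\xi_t=\xi_t'$ and $W_t=W_t'$.

Condition on the initial states, on $Y_0$ and $Y_0'$, on $V_1,\dots,V_t$ and on $\epsilon_1,\dots,\epsilon_{t-1}$. For $d$, write $e^{\epsilon_t}=B+\gamma\Gamma$ coordinatewise by Lemma~\ref{lem:gamma} and condition also on $B$. This is Case I, with
\[
\omega=\gamma e^{X+\xi_t'},\qquad w_t^0=w_t^1=b_t=e^{X+\xi_t'}B.
\]
For $d_Y$, condition also on $\epsilon_t$. This is Case II, with $w_t^0=w_t^1=b_t=W_t'$. In both cases the other inputs are
\[
(w_1^0,w_1^1)=(\lambda_1,\lambda_1'),\qquad (w_s^0,w_s^1)=(W_s,W_s')\quad(1<s<t),
\]
and we take $b_s=\min(W_s,W_s')$ for $s<t$. The common value of $\xi_t$ is fixed by the conditioning. By convexity of total variation and Jensen's inequality, it remains to show that the right side of \eqref{eq:key} has expectation at most $Cnr_t^2$.

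The coordinates of $\xi_s$ and $\xi_s'$ are Gaussian with bounded means and variances. With (A2), this bounds $\av{W_s}_{12}$, $\av{W_s'}_{12}$ and $\av{1/b_s}_{12}$ for $s<t$, as well as $\av{q_t}_{12}$ and $\av{J}_6$, by $C$. By \eqref{eq:mom}, $\av{v_1}_{12}\le C$. For $1<s<t$,
\[
|v_s|\le(W_s+W_s')\,|\Phi^s(\xi_0-\xi_0')|.
\]
Each coordinate of the last factor has $L^{24}$ norm at most $C\phi^s$, and the $i$th coordinate of the first has $L^{24}$ norm at most $Ce^{X_i}$. Hence $\av{v_s}_{12}\le C\phi^s$. Also $v_t=0$. Using (A1) and $\chi_s\le H^T\{q_{s+1}(1+\Lambda/b_{s+1})^2\}$, we obtain
\[
\av{m_s}_{12}\le Cr_s,\qquad \av{q_s}_{12}\le C\rho^{t-s},\qquad \av{\chi_s}_4\le C\rho^{t-s}.
\]

Let $\tau=t-s\ge2$. At a bad cell $\tau^6\chi_{s,i}^3\ge1$. H\"older's inequality with $\frac2{12}+\frac1{12}+\frac34=1$ gives
\begin{align*}
E\sum_{i:\,(s,i)\ \mathrm{bad}}\frac{m_{s,i}^2}{b_{s,i}}
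&\le n\tau^6\av{m_s}_{12}^2\av{1/b_s}_{12}\av{\chi_s}_4^3\\
&\le Cn\tau^6r_s^2\rho^{3\tau}\le Cnr_t^2\,\tau^6\rho^\tau.
\end{align*}
This is summable in $\tau$. By H\"older's inequality again, the cells at time $t-1$ and the terms $J_im_{t,i}^2$ contribute at most $Cn(r_{t-1}^2+r_t^2)\le Cnr_t^2$. This proves the upper bounds in Proposition~\ref{prop:main}.

The same estimates hold, on average over the initial state, when the first chain starts from an independent draw from $\pi$. This gives the stated bound on the $\beta$-mixing coefficients.

\section{Derivation of Second Order Properties and Lower Bounds}\label{app:lower}

Let $T=\one^TY_t$, and let $\mathcal W$ be the $\sigma$-field of the latent Gaussian variables. Since $d\ge d_Y$, it suffices to bound from below the distance between laws of $T$.

\subsection{Variance of the Total Count}

Take an initial state in $\mathcal B$. By \eqref{eq:ma}, $T-E(T\mid\mathcal W)$ is a linear combination of the conditionally orthogonal variables $Y_{s,i}-\lambda_{s,i}$, with coefficients in $[0,\Lambda\rho^{t-s}]$. Also $E(T\mid\mathcal W)\ge\Lambda^{-1}\rho^{t-s}\one^TE(\lambda_s\mid\mathcal W)$. Hence
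\begin{equation}\label{eq:cvar}
\Var(T\mid\mathcal W)\le\Lambda^2\sum_{s=0}^t\rho^{2(t-s)}\one^TE(\lambda_s\mid\mathcal W)\le C\,E(T\mid\mathcal W).
\end{equation}
This holds for arbitrary non-negative $\mathcal W$-measurable baselines.

The covariance of $\xi_s+\epsilon_s$ has spectral norm at most $\sigma_\epsilon^2+\Lambda^3/(1-\phi^2)$. The Gaussian Poincar\'e inequality bounds the variance of a function of this vector by that norm times the expected squared length of the gradient. It gives $\Var(\one^TM^{t-s}W_s)\le Cn\rho^{2(t-s)}$. Adding standard deviations over $s$ gives $\Var\{E(T\mid\mathcal W)\}\le Cn$. Together with \eqref{eq:cvar} and $ET\le Cn$, this yields
\begin{equation}\label{eq:var}
\Var(T)\le Cn.
\end{equation}
The same bound holds under $\pi$, since variance is lower semicontinuous under weak convergence.

\subsection{Separation of Two Initial States}

Let $T^-$ and $T^+$ be the totals from the initial states $(0,0)$ and $(R\one,R\one)$, with the same Gaussian noise. By (A3), the baselines satisfy $W_s^+-W_s^-\ge R\Lambda^{-1}\phi^sW_s^-$. By additivity of the Poisson distribution we can realize $T^+=T^-+\Delta$. Here $\Delta$ is the total count at time $t$ of a process with initial intensity $R\one$ and baselines $W_s^+-W_s^-$, and it is conditionally independent of $T^-$ given $\mathcal W$.

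Put $\bar\Delta=E(\Delta\mid\mathcal W)$ and $W_0^-=\one$. By (A1),
\[
\bar\Delta\ge R\Lambda^{-2}\sum_{s=0}^t\sum_i\rho^{t-s}\phi^s\,W_{s,i}^-.
\]
The weights $\rho^{t-s}\phi^s$ in this double sum add up to $nr_t$, and $\av{1/W_s^-}_1\le C$. Jensen's inequality therefore gives $E(nr_t/\bar\Delta)\le C$. Consequently
\begin{equation}\label{eq:gap}
E\Delta\ge cnr_t,\qquad \Pr(\bar\Delta\ge cnr_t)\ge3/4.
\end{equation}

One of $ET^-$ and $ET^+$ differs from the stationary mean of $T$ by at least $cnr_t/2$. Compare $T$ with the midpoint of these two means. Chebyshev's inequality and \eqref{eq:var} give $1-d_Y(t)\le C/(nr_t^2)$.

For the remaining bound, use \eqref{eq:var} to choose a constant $C_0$ such that the event $F=\{|T^--ET^-|\le C_0\sqrt n\}$ has probability at least $3/4$. Let $f(y)$ be $(y-ET^-)/\sqrt n$ truncated to $[-C_0,C_0+1]$. Then
\[
f(T^+)-f(T^-)\ge 1_F\,\frac{\Delta}{\sqrt n+\Delta}.
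\]
By the Cauchy--Schwarz inequality and \eqref{eq:cvar} applied to $\Delta$,
\[
E\Big(\frac{\Delta}{\sqrt n+\Delta}\Bigm|\mathcal W\Big)
\ge\frac{\bar\Delta^2}{\sqrt n\,\bar\Delta+E(\Delta^2\mid\mathcal W)}
\ge\frac{\bar\Delta}{\sqrt n+C+\bar\Delta}.
\]
On $\{\bar\Delta\ge cnr_t\}$ the right side is at least $c\min(1,\sqrt n\,r_t)$. By \eqref{eq:gap}, this event meets $F$ with probability at least $1/2$. Conditional independence now gives
\[
c\min(1,\sqrt n\,r_t)\le Ef(T^+)-Ef(T^-)\le2(2C_0+1)\,d_Y(t).
\]
This completes the proof of Proposition~\ref{prop:main}.\qed

\section{Proof of Proposition 2}\label{app:profile}

The locations are now independent. We first consider one of them, with field value $X\in\mathbb R$ and initial intensity $x\in[0,R]$. Constants do not depend on $X$ unless we say so. Let $p$ be the density of $\lambda_t$ for $t\ge2$, and put
\[
\bar p=\frac{p+\pi_X}2,\qquad U=\frac{p-\pi_X}{p+\pi_X},
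\]
with $0/0=0$.

\subsection{A Moment Bound at One Location}

Apply the Case I conditioning of \ref{app:average} with $n=1$. Then $b_s=W_s$ for $s<t$, $m_s=\rho^{s-1}|\lambda_1-\lambda_1'|$, and
\[
\chi_s\le\rho^{t-s}\omega^{-1}(1+1/W_{s+1})^2.
\]
For $\tau=t-s\ge2$, bound the indicator of a bad cell by $\tau^4\chi_s^2$. The corresponding term of \eqref{eq:cube} is at most
\[
C\rho^t\,\tau^4\rho^\tau\,|\lambda_1-\lambda_1'|\,(1+1/W_s)\,\omega^{-2}\,(1+1/W_{s+1})^4.
\]
Counted with multiplicity there are eight random factors. Each has $L^{24}$ norm at most $Ce^{|X|}$, where for the first we use \eqref{eq:mom}. The terms at times $t-1$ and $t$ are bounded by $C\rho^t$ times two such factors. Hence the right side of \eqref{eq:cube} has $L^3$ norm at most $\beta=Ce^{8|X|}\rho^t$.

Minkowski's inequality removes the conditioning and gives
\[
|p(F)^{1/3}-\pi_X(F)^{1/3}|\le\beta
\]
for every Borel set $F$, where we identify densities with measures. Take $F=\{U>y\}$ with $0<y<1$. Then $p(F)\ge(1+y)\bar p(F)$ and $\pi_X(F)\le(1-y)\bar p(F)$, so $\beta\ge\frac23y\,\bar p(F)^{1/3}$. The set $\{U<-y\}$ is treated in the same way. Thus $\bar p(|U|>y)\le C\beta^3/y^3$, and
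\begin{equation}\label{eq:U}
\int U^2\bar p\le Ce^{16|X|}\rho^{2t},\qquad
\int|U|^{5/2}\bar p\le Ce^{20|X|}\rho^{5t/2}.
\end{equation}

\subsection{The Limit at One Location}

Let $P^*$ be the kernel of the modified chain that defines $\pi_X^*$. Its stationary law exists by the construction in \ref{app:upper}. For bounded $f$ with a bounded continuous derivative, differentiation of the Poisson weights gives
\[
(Pf)'(y)=\kappa\,E_yf'(\lambda_1)+E_y[f(\lambda_1+\eta)-f(\lambda_1)]=\rho\,P^*f'(y).
\]
Hence $(P^tf)'=\rho^t(P^*)^tf'$. Let $p_t^*(y,\cdot)$ be the density of $(P^*)^t(y,\cdot)$, and let $\lambda'\sim\pi_X$. Integrating in $y$ from $\lambda'$ to $x$, and then by parts in $u$, we obtain
\begin{equation}\label{eq:dens}
p(u)-\pi_X(u)=-\rho^t\,E\int_{\lambda'}^x\partial_up_t^*(y,u)\,dy.
\end{equation}

Let $g_X$ be the density of $W_t$, extended by zero. We have $p_t^*(y,u)=Eg_X(u-Q)$, where $Q$ is the intensity of the modified chain at time $t$ minus $W_t$. The functions $g_X$ and $g_X'$ are bounded and Lipschitz, and they depend continuously on $X$ in the supremum norm.

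Let $(t,x,X)\to(\infty,x^\circ,X^\circ)$ along any sequence. Let $Q^\circ$ be the analogue of $Q$ for the stationary modified chain with field value $X^\circ$. Driving both chains by the same noise and Poisson processes gives
\[
E|Q-Q^\circ|\le C(X^\circ)\{\rho^t(1+y)+|e^X-e^{X^\circ}|\}.
\]
It follows that $|\partial_up_t^*(y,u)-(\pi_{X^\circ}^*)'(u)|\le o(1)(1+y)$, uniformly in $y$ and $u$. The second moment of $\lambda'$ stays bounded, so \eqref{eq:dens} yields, pointwise,
\[
\rho^{-t}(p-\pi_X)\to-\{x^\circ-\bar\lambda(X^\circ)\}(\pi_{X^\circ}^*)'.
\]

The same coupling for the unmodified chain gives $\bar p\to\pi_{X^\circ}$ pointwise, and hence in $L^1$ by Scheff\'e's lemma. The law of $2U/\rho^t$ under $\bar p$ therefore converges weakly to the law of $-\{x^\circ-\bar\lambda(X^\circ)\}(\pi^*_{X^\circ})'/\pi_{X^\circ}$ under $\pi_{X^\circ}$. By \eqref{eq:U}, the second moments converge and the limit is finite. Since the sequence was arbitrary,
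\begin{equation}\label{eq:limit}
4\rho^{-2t}\int U^2\bar p\;\longrightarrow\;\{x-\bar\lambda(X)\}^2\,\mathcal I(X)\qquad(t\to\infty),
\end{equation}
uniformly for $(x,X)$ in compact sets, and the limit is at most $Ce^{16|X|}$.

Taking $x\ne\bar\lambda(X)$ shows that $\mathcal I(X)<\infty$. Both $\pi_X$ and $\pi_X^*$ are positive on a half-line, where the integrable function $\pi_X^*$ cannot be constant. Hence $\mathcal I(X)>0$.

\subsection{The Product over Locations}

Restore the index $i$ and put $\sigma_n^2=4\sum_i\int U_i^2\bar p_i$. By \eqref{eq:U} and (A2), $\sigma_n$ is bounded. Moreover,
\begin{equation}\label{eq:sigma}
\sigma_n^2=\rho^{2t}\sum_i\{x_i-\bar\lambda(X_i)\}^2\,\mathcal I(X_i)+o(1).
\end{equation}
Indeed, \eqref{eq:limit} applies uniformly to the locations with $|X_i|\le l$. The others contribute at most $Cn\rho^{2t}e^{-4l}$ to either side, and $l$ is arbitrary.

Take any sequence of initial states, and pass to a subsequence along which $\sigma_n\to\sigma$. Under $\pi$ the variables $U_i=U_i(\lambda_i)$ are independent. Since $\pi_{X_i}=(1-U_i)\bar p_i$ and $\int U_i\bar p_i=0$, \eqref{eq:U} and (A2) give
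\begin{gather*}
\sum_iE_\pi|U_i|^{5/2}\le Cn\rho^{5t/2}\to0,\\
\sum_iE_\pi U_i=-\frac{\sigma_n^2}4,\qquad
\sum_i\Var_\pi(U_i)=\frac{\sigma_n^2}4+o(1).
\end{gather*}
By Lyapunov's theorem, or by Chebyshev's inequality if $\sigma=0$, the sum $2\sum_iU_i$ converges in law to $Z\sim\Gau(-\sigma^2/2,\sigma^2)$. As $\sum_i|U_i|^{5/2}\to0$ in probability, the log-likelihood ratio satisfies
\[
\sum_i\log\frac{p_i}{\pi_{X_i}}=\sum_i\log\frac{1+U_i}{1-U_i}=2\sum_iU_i+o_P(1).
\]
Therefore
\[
\|P^t(x,\cdot)-\pi\|_{\TV}=E_\pi\Big(1-\prod_i\frac{p_i}{\pi_{X_i}}\Big)_+
\to E(1-e^Z)_+=\operatorname{erf}(\sigma/\sqrt8).
\]
Every subsequence has a further subsequence of this kind. Together with \eqref{eq:sigma}, this proves Proposition~\ref{prop:profile}.\qed

\end{document}
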